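\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S.\arabic{lemma}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathcal N}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}

\title{\bf On the Computational Cost of Unknown Monotone Transformations in Clustering Many Well-Conditioned Gaussians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a $g$-mixture, the observations follow a $K$-component Gaussian mixture on $\R^p$ after unknown increasing transformations of the coordinates. The available guarantee for spectral clustering in this model needs a separation that grows polynomially in $K$ and with the distortion caused by the transformations. We remove both requirements and study the computational price of doing so. Assume an unknown common covariance matrix with bounded condition number, weights at least $K^{-O(1)}$, and centers that remain $C\sqrt{\log K}$ apart when any one coordinate is deleted. Then, for arbitrary transformations, a rank-based kernel spectral method recovers $K$ and all but a $1/K$ fraction of the labels with $(pK)^{O(\log K)}$ observations and operations. The exponent improves to $O\{1+\log K/\log(2+s/\log K)\}$ if every two centers are known to differ in effectively $s$ coordinates. For large $K$ and $p\ge C(s+\log K)^4$, statistical query algorithms need a power of $p$ of the same order, even with identity covariance and arbitrarily large separation. Without computational constraints, $K^{O(1)}p\log^2p$ observations suffice.
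\end{abstract}

\noindent{\it Keywords:} Computational lower bounds, $g$-mixture models, Ranks, Spectral clustering

\section{Introduction}

Spectral clustering embeds a sample through a few eigenvectors of a similarity matrix and then partitions the embedded points (Ng et al., 2001). It serves both as a final method and as a starting value for the EM algorithm. The second use matters most when the number of clusters $K$ is large, because mixture likelihoods can have bad local maxima once $K\ge3$ (Jin et al., 2016). It is therefore important to know how the required separation and running time grow with $K$.

For Gaussian mixtures much is known. A separation of order $\sqrt{\log K}$ is the statistical threshold (Regev and Vijayaraghavan, 2017), whereas classical spectral projection needs about $K^{1/4}$ (Vempala and Wang, 2004). Higher moments reach the threshold in quasi-polynomial time (Hopkins and Li, 2018; Kothari et al., 2018; Diakonikolas et al., 2018). They do so also for an unknown common covariance (Buhai and Steurer, 2023) and for subgaussian components (Diakonikolas et al., 2024). For identity covariance, polynomial time suffices at separation $(\log K)^{1/2+c}$ (Liu and Li, 2022). All of these methods use the linear geometry of the observed data.

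That geometry is lost when each feature is recorded on an unknown monotone scale. Thresholding methods for heavy-tailed mixtures assume independent coordinates and a separation, polynomial in $K$, that is spread over many of them (Dasgupta et al., 2005; Chaudhuri and Rao, 2008). The CESME procedure of Zhang et al.\ (2026b) allows dependence and estimates the scales, but its theory starts from a good initial value. To supply one, Zhang et al.\ (2026a) study spectral clustering of the raw data with a self-normalized embedding. Under a moment condition they report an error of order $C_g^2(1+p/n)/R_{\min}^2$, provided that $R_{\min}\gtrsim K\lambda_{\min}^{-1/2}C_g$. Here $R_{\min}$ is the latent separation, $\lambda_{\min}$ is the smallest weight, and $C_g$ measures the distortion. For equal weights this asks for a separation of $K^{3/2}C_g$, and $C_g$ can be arbitrarily large. The question left open is whether the Gaussian threshold $\sqrt{\log K}$ can be reached for all transformations, and at what cost.

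\subsection{The $g$-mixture model and our contributions}

Let $(X_i,z_i)$, $i=1,\dots,n$, be independent and identically distributed, with $X_i\in\R^p$ observed and $z_i\in[K]$ hidden, where $p,K\ge2$. Let $\mathbb P(z_i=k)=\lambda_k$. For unknown strictly increasing functions $g_1,\dots,g_p$, assume that
\begin{equation}\label{model}
Y_i=(g_1(X_{i1}),\dots,g_p(X_{ip}))^\top\ \big|\ z_i=k\ \sim\ \N(\mu_k,\Sigma),\qquad I\preceq\Sigma\preceq\kappa I .
\end{equation}
The lower bound on $\Sigma$ fixes the latent unit of length, so the only restriction on $\Sigma$ is that its condition number is at most $\kappa$. We assume no moments of $X_i$, no smoothness of the $g_\ell$, and no upper bound on the distances between centers. Two quantities govern the results:
\[
R_\circ^2=\min_{j\ne k}\ \min_{\ell'}\sum_{\ell\ne\ell'}(\mu_{j\ell}-\mu_{k\ell})^2,
\qquad
s_{\min}=\min_{j\ne k}\sum_{\ell}\min\{(\mu_{j\ell}-\mu_{k\ell})^2,1\}.
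\]
The first is the separation that survives the deletion of any one coordinate. The second, which we call the spread, is the effective number of coordinates in which two centers differ. The spread can be as small as $2$ while $R_\circ$ is huge.

Our first contribution is an algorithm. For fixed $\kappa$ and $\lambda_{\min}\ge K^{-O(1)}$, it clusters every $g$-mixture with $R_\circ\ge C\sqrt{\log K}$, using $(pK)^{O(t)}$ observations and operations, where
\begin{equation}\label{exponent}
t\asymp1+\frac{\log K}{\log(2+s/\log K)}
\end{equation}
and $s$ is any known lower bound on the spread (Theorem~\ref{main}). The cost is always quasi-polynomial, and it is polynomial when $s\ge K^{\epsilon}$. The order $\sqrt{\log K}$ cannot be improved, and $R_\circ$ cannot be replaced by $R_{\min}$.

Our second contribution is to show that this cost is computational and to give evidence that it is unavoidable. Under the same assumptions, a sample size nearly linear in $p$ and polynomial in $K$ suffices statistically (Theorem~\ref{stat}). Yet for large $K$ and $p$, statistical query algorithms need $p^{\Omega(t)}$ resources, even when $\Sigma=I$ is known and $R_\circ$ is arbitrarily large (Theorem~\ref{sq}). For unrestricted algorithms, a lower bound $p^{\Omega(\log K)}$ follows from the conjectured hardness of sparse noisy parities (Proposition~\ref{lpn}). Thus, once the transformations are unknown, $R_\circ$ decides whether clustering is possible and the spread decides how expensive it is.

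\subsection{Notation}

Write $[K]=\{1,\dots,K\}$, and let $x_V$ be the restriction of a vector $x$ to the coordinates in $V$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_F$ the Frobenius norm. Signs are taken coordinatewise, and $\Phi$ is the standard normal distribution function. The empirical distribution function of coordinate $\ell$ is $\widehat F_\ell$. The loss is $\mathcal L(\widehat z)=\min_\Pi n^{-1}\sum_i1\{\Pi(\widehat z_i)\ne z_i\}$, where $\Pi$ ranges over permutations of $[K]$. Positive constants $c,C$ depend only on $\kappa$ and may change from line to line. Running times count operations on real numbers.

\section{Spectral clustering with self-normalized rank kernels}

\subsection{The method}

The method never estimates $g$. It uses a property of the labels that no coordinatewise transformation can change. A \emph{view} is what remains of an observation after a small block of coordinates is deleted. If $R_\circ$ is large, the label can be predicted from every view. Conversely, a function that can be predicted from every view is nearly constant on each cluster, because the Gibbs sampler of a well-conditioned Gaussian has a spectral gap.

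Self-normalization turns this property into an eigenproblem. If $A$ is a kernel matrix built from one view, then the quadratic form of $I-A(A+n\alpha I)^{-1}$ is the penalized error of kernel ridge regression on that view. We add these matrices over the views and take the bottom eigenvectors. The spectral map $x\mapsto x/(x+n\alpha)$ has the form used by Zhang et al.\ (2026a), and summing it over views is a form of kernel canonical correlation analysis (Bach and Jordan, 2002). Agreement between views goes back to Blum and Mitchell (1998), and spectral gaps of mixtures are used by Koehler et al.\ (2024).

The main task is to find a kernel whose space contains good predictors of the labels with small norm. Ours has two factors. The first discards clusters that differ from a given point in many coordinates. The second resolves the clusters that remain.

To define the first factor, let $V\subseteq[p]$ and $G\sim\N(0,12\kappa I)$ on $\R^V$. Let $\mathcal C_t(V)$ be the set of homogeneous polynomials $\Psi$ of degree $2t$ on $\R^V$ such that $\E\Psi(G)\le1$ and $v^\top\nabla^2\Psi(x)v$ is a sum of squares in $(x,v)$. Such polynomials are convex, and $\mathcal C_t(V)$ is semidefinite representable (Helton and Nie, 2010). The constant $\gamma\in(0,1)$ below depends only on $\kappa$ and is fixed in the proof.

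\medskip
\noindent\textbf{Algorithm 1} (Spectral clustering with self-normalized rank kernels).

\noindent\emph{Input:} the observations, $\kappa$, an accuracy $\eta$, and a number $s\in[0,s_{\min}]$; the value $s=0$ is always allowed. Put
\[
L=\log(1/\eta),\quad t=\Big\lceil\frac{32L}{\log(2+s/L)}\Big\rceil,\quad M=\lceil\eta^{-4}\rceil,\quad \alpha=n^{-\gamma/6}.
\]
\begin{enumerate}
\item Set aside $N=\lceil\sqrt n\rceil$ pairs of observations $(U_i,U_i')$ and $N'=\lceil\eta^{-2}\rceil$ further observations $x_1,\dots,x_{N'}$, called anchors. Renumber the rest as $X_1,\dots,X_{n_0}$.
\item Assign the coordinates independently and uniformly to $M$ blocks. Let $V_b$ be the set of coordinates outside block $b$.
\item For each $b$, find $\Psi_b\in\mathcal C_t(V_b)$ that maximizes
\[
N^{-1}\sum_{i=1}^N\log\{1+\Psi(\sign(U_i-U_i')_{V_b})\}
\]
to within $\eta^2/4$. Put $w_{ba}(x)=1\{\Psi_b(\sign(x-x_a)_{V_b})\le\eta^{-14}\}$.
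\item Let $A_b$ be the $n_0\times n_0$ matrix of the kernel
\begin{equation}\label{kernel}
\Big\{\frac1{N'}\sum_{a=1}^{N'}w_{ba}(x)w_{ba}(x')\Big\}
\prod_{\ell\in V_b}\Big[1+\frac1p\exp\{-|\widehat F_\ell(x_\ell)-\widehat F_\ell(x'_\ell)|^\gamma\}\Big].
\end{equation}
\item Form $\Lambda=\sum_{b=1}^M\{I-A_b(A_b+n_0\alpha I)^{-1}\}$. Let $\widehat K$ be the number of its eigenvalues below $\eta$, and let $\widehat V$ hold the corresponding eigenvectors.
\item Cluster the rows of $\widehat V$ by $\widehat K$-means, solved to within a factor $100$. Give the observations of Step 1 the label $1$.
\end{enumerate}
\noindent\emph{Output:} $\widehat K$ and $\widehat z$.

\medskip
The algorithm uses only the ranks within each coordinate. Step 3 is a variant of difference-of-pairs filtering (Diakonikolas et al., 2022), applied to the sign vectors of Kendall's tau. Barber and Kolar (2018) showed that such vectors are subgaussian. The logarithmic objective makes one polynomial work at all distances at once. Step 6 can be carried out by local search (Kanungo et al., 2004).

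\subsection{Cluster recovery}

\begin{theorem}\label{main}
There are constants $\eta_0,\gamma\in(0,1)$ and $C_0$, depending only on $\kappa$, with the following property. Under model \eqref{model}, let $0<\eta\le\min(\eta_0,\lambda_{\min})$ and $0\le s\le s_{\min}$, and let $t$ be as in Algorithm~1. Suppose that
\[
R_\circ^2\ge C_0\log(1/\eta)\qquad\text{and}\qquad n\ge(p/\eta)^{C_0t}.
\]
Then Algorithm~1 runs in time polynomial in $n$ and, with probability at least $1-\eta$, returns $\widehat K=K$ and $\mathcal L(\widehat z)\le\eta$.
\end{theorem}

If $\lambda_{\min}\ge K^{-A}$ for a fixed $A\ge1$, the choice $\eta=\eta_0K^{-A}$ gives the separation $\sqrt{\log K}$ and the exponent \eqref{exponent}. Nothing in the theorem depends on $g$. It does not contain the bound of Zhang et al.\ (2026a), which uses $R_{\min}$ and allows smaller samples when $K$ and $C_g$ are bounded.

The hard case is that of small spread. Signs then cannot separate the clusters, since a coordinate contributes a bounded amount however far apart the centers are. The proof shows that, after localization, each cluster indicator is close to a sum of functions of $O(L)$ coordinates each. Localized polynomial approximations of Gaussian mixtures appear in Gatmiry et al.\ (2024) and Chen et al.\ (2024). Polynomial degree is not invariant under $g$, so we count coordinates instead. We obtain the approximation by analytic continuation in the probability of keeping a coordinate, in the manner of Barvinok (2016). Dependence is handled by adding Gaussian noise that makes the components spherical. This noise is used only in the proof.

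\section{Further implications and lower bounds}

\subsection{Clustering without computational constraints}

Two examples show that the separation condition has the right form. First take $\Sigma=I$, equal weights, and $\mu_k=ae_k$, where $e_k$ is the $k$th unit vector, so that $R_\circ=a$. Even with known parameters, the Bayes rule errs with probability $\mathbb P(a+G_1<\max_{2\le k\le K}G_k)$, where the $G_k$ are independent standard normals. This is at least $\Phi(-a/\sqrt2)$, and it tends to one as $K\to\infty$ if $a^2\le\log K$. An error $\epsilon$ therefore needs $R_\circ^2\gtrsim\log(K/\epsilon)$ in general.

Next take $p=2$, $\Sigma=I$, equal weights and $\mu_k=kae_1$. Transform the second coordinate so that it has the same law as the first. Exchanging the two coordinates gives another $g$-mixture with the same observed law, and the two label vectors can be coupled to be independent. By the triangle inequality, every method has limiting risk at least $(1-1/K)/2$ in one of the two models. Here $R_{\min}=a$ is arbitrary, but $R_\circ=0$.

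The large sample size in Theorem~\ref{main}, on the other hand, is not statistically necessary.

\begin{theorem}\label{stat}
There are constants $\eta_0,C_0$, depending only on $\kappa$, with the following property. Under model \eqref{model} with $K$ known, let $0<\eta\le\min(\eta_0,\lambda_{\min})$, $R_\circ^2\ge C_0\log(1/\eta)$ and $n\ge\eta^{-C_0}p\log^2p$. Then a rank-based exhaustive search achieves $\mathcal L(\widehat z)\le\eta$ with probability at least $1-\eta$.
\end{theorem}

\subsection{Computational lower bounds}

A statistical query algorithm (Kearns, 1998) adaptively submits functions $\phi:\R^p\to[-1,1]$ and receives $\E\phi(X)$ up to an adversarial error $\varepsilon$, called the tolerance. It then returns a classifier $\widehat c:\R^p\to[K]$, whose error is $\min_\Pi\mathbb P\{\Pi(\widehat c(X))\ne z\}$. The number of queries plays the role of time, and $\varepsilon^{-2}$ that of sample size.

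\begin{theorem}\label{sq}
There are absolute constants $c_0>0$ and $K_0$ with the following property. Let $K\ge K_0$, $s\ge1$, $a\ge1$ and $p\ge\lceil4s+16\log K\rceil^4$. There is a family of $g$-mixtures with
\[
\Sigma=I,\qquad \frac1{2K}\le\lambda_k\le\frac3{2K},\qquad s_{\min}\ge s,\qquad R_\circ^2\ge16a^2\log K,
\]
such that every statistical query algorithm making $q$ queries of tolerance $\varepsilon$, with
\[
q/\varepsilon\le p^{\,c_0\{1+\log K/\log(2+s/\log K)\}},
\]
has expected error at least $1-2/K-5p^{-1/8}$ on some member of the family.
\end{theorem}

For large $a$ this family satisfies the separation condition of Theorem~\ref{main}. If also $p\ge K$, the two powers of $p$ agree up to a constant factor. The hardness is caused by the transformations: for $a\ge\log K$, the latent mixtures can be clustered in polynomial time (Liu and Li, 2022).

The construction hides the informative coordinates by giving all coordinates the same marginal law. It combines the parity examples for mixtures of product distributions (Feldman et al., 2008; Chen and Moitra, 2019) with moment-matching weights on random centers (Diakonikolas et al., 2023). The last paper proves a lower bound $p^{\Omega(1/\epsilon)}$ for Gaussian mixtures with unknown covariance and separation $K^\epsilon$. That bound fades as the separation grows, whereas the bound above holds for every $a$.

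The next result concerns arbitrary algorithms. In the $m$-sparse parity problem with noise $p^{-\beta}$, one observes samples from $\{\pm1\}^p$ with density $1+(1-2p^{-\beta})\prod_{\ell\in J}x_\ell$ relative to the uniform law. The task is to find the set $J$, which has size $m$.

\begin{proposition}\label{lpn}
Fix $m\ge2$, $a\ge1$, $\beta>0$ and $A\ge1$, put $K=2^{m-1}$, and let $p\to\infty$. Suppose that an algorithm uses $n\in[p,p^A]$ observations and time $O(p^A)$. Suppose also that it achieves $\mathcal L(\widehat z)\le1/10$ with probability at least $2/3$ on every $g$-mixture with $K$ equal weights, $\Sigma=I$ and $R_\circ\ge2a$. Then the $m$-sparse parity problem with noise $p^{-\beta}$ can be solved in time $O(p^{A+1})$ with probability at least $2/3-o(1)$.
\end{proposition}

For small $\beta$, the known parity algorithms take time $p^{\Omega(m)}$ (Valiant, 2015; Chen et al., 2025). If this is necessary for some $\beta>0$, then $A=\Omega(\log K)$, however fast the separation $a$ grows with $K$. In that case no algorithm with a fixed polynomial running time succeeds under a separation condition that depends on $K$ alone. This applies in particular to any initialization followed by polynomially many EM iterations.

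\section{Conclusions and discussions}

For a well-conditioned common covariance and weights at least $K^{-O(1)}$, unknown monotone transformations leave the threshold $\sqrt{\log K}$ intact, provided that separation is measured after deleting one coordinate. Their main cost is computational. It is governed by the number of coordinates in which the centers differ, and a large distance between centers does not remove it.

The results have limits. The constants in Theorem~\ref{main} are large, and we make no claim about the practical performance of Algorithm~1. For small spread its exponent grows with $\log(1/\eta)$, which the lower bounds justify only for $\eta\ge K^{-O(1)}$. Those bounds hold in the statistical query model or under a conjecture, and Algorithm~1 is not itself formulated through statistical queries. Cluster-specific and ill-conditioned covariance matrices are not covered.

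\section*{Appendix}
\renewcommand{\theequation}{S.\arabic{equation}}
\setcounter{equation}{0}

\subsection*{S.1\quad Proofs of main theorems}

Both procedures use only ranks, so we assume that $X=Y$. Let $P_k=\N(\mu_k,\Sigma)$, let $P=\sum_k\lambda_kP_k$, and let $F_\ell$ be the $\ell$th marginal distribution function of $P$. We use $K\le1/\eta$ and $M\le2\eta^{-4}$ throughout. We take $C_0$ large and $\eta_0$ small after all other constants have been fixed. Put
\[
D^b_{jk}=\sum_{\ell\in V_b}\min\{(\mu_{j\ell}-\mu_{k\ell})^2,1\}.
\]

Let $\mathcal F_b$ be the reproducing kernel Hilbert space of the product in \eqref{kernel}, with $F_\ell$ in place of $\widehat F_\ell$. Let $\mathcal H_b$ be the space of the whole kernel after the same replacement. This kernel is bounded by $e$, and
\begin{equation}\label{norm}
\|w_{ba}f\|_{\mathcal H_b}^2\le N'\|f\|_{\mathcal F_b}^2,\qquad\|1\|_{\mathcal F_b}\le1.
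\end{equation}
Define $\Lambda^\circ$ as $\Lambda$ with $F_\ell$ in place of $\widehat F_\ell$. Write $\|v\|_n^2=n_0^{-1}\sum_{i\le n_0}v_i^2$, and identify a function with its vector of values on the sample. The ridge regression formula gives
\begin{equation}\label{ridge}
n_0^{-1}v^\top\Lambda^\circ v=\sum_{b=1}^M\min_{u\in\mathcal H_b}\{\|v-u\|_n^2+\alpha\|u\|_{\mathcal H_b}^2\}.
\end{equation}
Let $Z_k\in\{0,1\}^{n_0}$ be the indicator of cluster $k$, let $n_k$ be its size, and let $P_Z$ be the orthogonal projection on the span of the $Z_k$. The following lemmas are proved in Section S.3.

\begin{lemma}\label{blocks}
With probability at least $1-2\eta^2$, for all $b$ and $j\ne k$,
\begin{equation}\label{views}
\|(\mu_j-\mu_k)_{V_b}\|^2\ge R_\circ^2/4,\qquad D^b_{jk}\ge(s_{\min}-1)/4 .
\end{equation}
\end{lemma}

\begin{lemma}\label{poincare}
For any partition into blocks and any square-integrable $f(Y)$ and $u_b(Y_{V_b})$,
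\[
\E\Var\{f(Y)\mid z\}\le\kappa\sum_b\E\{f(Y)-u_b(Y_{V_b})\}^2 .
\]
\end{lemma}

\begin{lemma}\label{convex}
Let $Y\sim P_j$ and $Y'\sim P_k$ be independent, and put $S=\sign(Y-Y')_{V_b}$ and $m_{jk}=\E S$. Then $m_{kk}=0$ and $\|m_{jk}\|^2\ge cD^b_{jk}$. For every convex function $\Psi$, we have $\E\Psi(S-m_{jk})\le\E\Psi(G)$, where $G\sim\N(0,12\kappa I)$.
\end{lemma}

\begin{lemma}\label{local}
Assume \eqref{views}. There are constants $C_*,C_1,c_1$ such that the following holds with probability at least $1-2\eta^2$. For all $b$ and $k$, there is an anchor $a$ for which $w=w_{ba}$ satisfies $P_k(w=0)\le4\eta^{14}$ and, for all $j\ne k$,
\begin{enumerate}
\item[(i)] $P_j(w=1)\le4\eta^{13}$, if $s>C_*L$;
\item[(ii)] $P_j(w=1)\le\exp(C_1L-c_1D^b_{jk})$, if $s\le C_*L$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{approx}
Assume \eqref{views}. There is a choice of $\gamma$, depending only on $\kappa$, with the following property. If $w$ takes values in $\{0,1\}$ and satisfies $P_k(w=0)\le4\eta^{14}$ and the inequalities in (ii), then some $f\in\mathcal F_b$ satisfies
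\[
\|f\|_{\mathcal F_b}\le(p/\eta)^{CL},\qquad\E(wf-1\{z=k\})^2\le\eta^{12}.
\]
\end{lemma}

\begin{lemma}\label{gap}
Given Steps 1--3, with probability at least $1-\eta^2$ we have $\Lambda^\circ\succeq(I-P_Z)/(5\kappa)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{main}]
Work on the events of Lemmas~\ref{blocks}, \ref{local} and \ref{gap}. If $s>C_*L$, let $u_{kb}=w$, with $w$ from Lemma~\ref{local}. Otherwise $t\ge cL$, and we let $u_{kb}=wf$, with $f$ from Lemma~\ref{approx}. In both cases \eqref{norm} gives
\[
\E(u_{kb}-1\{z=k\})^2\le\eta^{12},\qquad\|u_{kb}\|_{\mathcal H_b}^2\le(p/\eta)^{Ct}.
\]
These functions are independent of the $n_0$ remaining observations, and $KM\le2\eta^{-5}$. By Markov's inequality, $\sum_{k,b}\|Z_k-u_{kb}\|_n^2\le2\eta^5$ with probability at least $1-\eta^2$. The condition on $n$ gives $\alpha\sum_{k,b}\|u_{kb}\|^2_{\mathcal H_b}\le\eta^5$. It also gives $\min_kn_k\ge\eta n_0/2$ with probability at least $1-\eta^2$. By \eqref{ridge},
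\[
\tr(P_Z\Lambda^\circ)=\sum_kn_k^{-1}Z_k^\top\Lambda^\circ Z_k\le6\eta^4 .
\]

By the Dvoretzky--Kiefer--Wolfowitz inequality, $\max_\ell\|\widehat F_\ell-F_\ell\|_\infty\le n^{-1/3}$ with probability at least $1-\eta^2$. The function $\exp(-|h|^\gamma)$ is $\gamma$-H\"older with constant one, so replacing $\widehat F_\ell$ by $F_\ell$ changes each entry of $A_b$ by at most $6n^{-\gamma/3}$. Both versions of $A_b$ are positive semidefinite. The resolvent identity therefore gives
\[
\|\Lambda-\Lambda^\circ\|\le6Mn^{-\gamma/3}/\alpha\le\eta^5 .
\]

Hence the $K$ smallest eigenvalues of $\Lambda\succeq0$ sum to at most $\tr(P_Z\Lambda)\le7\eta^4$. By Lemma~\ref{gap}, the next one is at least $1/(5\kappa)-\eta^5>\eta$. Thus $\widehat K=K$. With $\widehat P=\widehat V\widehat V^\top$,
\[
\|\widehat P-P_Z\|_F^2=2\tr\{\widehat P(I-P_Z)\}\le10\kappa\tr(\widehat P\Lambda^\circ)\le80\kappa\eta^4 .
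\]

The rounding step is standard (Lei and Rinaldo, 2015). The rows of $\widehat P$ are an isometric copy of those of $\widehat V$. Let $\widehat C$ be the matrix of their fitted centers. Since $P_Z$ has $K$ distinct rows, $\|\widehat C-P_Z\|_F\le11\|\widehat P-P_Z\|_F$. Distinct rows of $P_Z$ are at squared distance at least $2/n_0$. At most $C\eta^4n_0\le\eta^2n_0<\min_kn_k$ rows of $\widehat C-P_Z$ have squared norm $1/(2n_0)$ or more. Among the other rows every cluster is represented, and different clusters have different fitted centers. These rows are therefore labeled correctly up to a permutation. At most $\eta^2n$ observations were set aside, so $\mathcal L(\widehat z)\le2\eta^2\le\eta$. The total failure probability is at most $8\eta^2\le\eta$.

For the running time, only Step 3 needs comment. It maximizes a concave function over positive semidefinite Gram matrices of order at most $p^t$, under linear constraints. Gaussian integration by parts gives $12\kappa\,\E\Delta\Psi(G)=2t\,\E\Psi(G)$, which bounds the trace of the Gram matrix by $2t$. A small multiple of $\|x\|^{2t}$ is strictly feasible. The ellipsoid method thus reaches the required accuracy in time polynomial in $N$ and $(p/\eta)^t$.
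\end{proof}

\begin{proof}[Proof of Theorem~\ref{stat}]
Draw the blocks as in Step 2 and assume \eqref{views}. Let $\mathcal G_b$ be the class of classifiers
\[
x\mapsto\arg\max_k\sum_{\ell\in V_b}\phi_{k\ell}(x_\ell),
\]
where each $\phi_{k\ell}$ is a step function with at most $J=\lceil CK\sqrt{\log(p/\eta)}\rceil$ jumps and ties go to the smallest index. Write $\mathbb P_n$ for the empirical law. Search for $c_b\in\mathcal G_b$, $b\in[M]$, such that
\begin{equation}\label{feasible}
\max_b\mathbb P_n(c_b\ne c_1)\le\eta^9,\qquad\min_k\mathbb P_n(c_1=k)\ge\eta/2,
\end{equation}
and return $\widehat z_i=c_1(X_i)$. The labelings of the sample produced by $\mathcal G_b$ depend only on the ranks.

We first show that $\mathcal G_b$ contains a classifier with error at most $\eta^{10}$. Round $Y$ to a uniformly shifted integer lattice. The rounding error is uniform on $[-1/2,1/2]^p$ and independent of $(Y,z)$. By \eqref{views}, the nearest-center rule on the rounded view has error at most $K\exp\{-R_\circ^2/(32\kappa+32)\}\le\eta^{11}$, on average over the shift. Fix a shift that achieves this bound. Outside an event of probability $\eta^{11}$, every $Y_\ell$ lies within $C\sqrt{\log(p/\eta)}$ of some $\mu_{k\ell}$. Removing the jumps outside these windows gives the required classifier.

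On $n$ points there are at most $(n+1)^{KpJ}$ placements of the jumps. Given a placement, the labels are determined by the signs of $nK^2$ linear forms in $Kp(J+1)$ heights. So $\mathcal G_b$ produces at most $\exp(CKpJ\log n)$ labelings. By the Vapnik--Chervonenkis inequality, with probability at least $1-\eta^2$, all events of the forms $\{c_b\ne c_1\}$, $\{c_1=k\}$ and $\{c_1\ne\pi(z)\}$, with $\pi:[K]\to[K]$, have empirical frequencies within $\eta^{10}$ of their probabilities. In particular, \eqref{feasible} has a solution.

Take any solution. Apply Lemma~\ref{poincare} to $f=1\{c_1=j\}$ and $u_b=1\{c_b=j\}$, and sum over $j$. This gives
\[
\sum_k\lambda_k\Big\{1-\sum_jP_k(c_1=j)^2\Big\}\le2\kappa\sum_bP(c_b\ne c_1)\le4\kappa M\eta^9\le\eta^4 .
\]
With $\pi(k)=\arg\max_jP_k(c_1=j)$, it follows that $\mathbb P\{c_1\ne\pi(z)\}\le\eta^4$. Each value of $c_1$ has probability at least $\eta/3$, so $\pi$ is onto and hence a permutation. Thus $\mathcal L(\widehat z)\le\eta^4+\eta^{10}\le\eta$.
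\end{proof}

\subsection*{S.2\quad Proofs of the lower bounds}

Let $Q_1=\frac12\N(-a,1)+\frac12\N(a,1)$ and $Q=Q_1^{\otimes p}$. The density of $\N(\pm a,1)$ relative to $Q_1$ is $1\pm\tanh(ax)$. Take words $\sigma_1,\dots,\sigma_K\in\{\pm1\}^m$ and an injection $J:[m]\to[p]$. Define a $g$-mixture with $\Sigma=I$ as follows. On coordinate $J(i)$, the $k$th center is $a\sigma_{ki}$ and the transformation is the identity. On every other coordinate the centers vanish, and $g_\ell^{-1}$ is the increasing map that sends $\N(0,1)$ to $Q_1$. The density of the $k$th observed component relative to $Q$ is
\begin{equation}\label{density}
\sum_{T\subseteq[m]}\chi_T(\sigma_k)\prod_{\ell\in J(T)}\tanh(ax_\ell),\qquad\chi_T(\sigma)=\prod_{i\in T}\sigma_i .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{sq}]
Let $m=\lceil4s+16\log K\rceil$, and let $d\ge0$ be the largest integer with $D=\sum_{i\le d}\binom mi\le K^{1/4}$. By maximality, $(d+1)\log\{em/(d+1)\}>\frac14\log K$. Together with $d+1\ge1$, this gives
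\begin{equation}\label{dbound}
d+1\ge c\{1+\log K/\log(2+s/\log K)\}.
\end{equation}

Draw the words independently and uniformly. By Hoeffding's inequality, all their Hamming distances are at least $m/4$ with probability more than $1/2$. This implies the stated bounds on $s_{\min}$ and $R_\circ$. Let $\Gamma$ be the $D\times D$ matrix with entries $K^{-1}\sum_k\chi_T(\sigma_k)\chi_{T'}(\sigma_k)$, for $|T|,|T'|\le d$. We have $D\,\E\|\Gamma-I\|_F^2\le D^3/K\le K^{-1/4}$. For large $K$ we can therefore choose the words so that, in addition, $\Gamma-I$ has norm at most $1/3$ on $\ell_1$. Then $v=\Gamma^{-1}e_\emptyset$ satisfies $\|v-e_\emptyset\|_1\le1/2$. The weights $\lambda_k=K^{-1}\sum_Tv_T\chi_T(\sigma_k)$ lie in $[1/(2K),3/(2K)]$, and
\begin{equation}\label{match}
\sum_k\lambda_k\chi_T(\sigma_k)=1\{T=\emptyset\}\qquad(|T|\le d).
\end{equation}
The family consists of the resulting observed laws $P^J$. Let $J$ be uniformly random.

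For a bounded $\phi$ and $B\subseteq[p]$, put $\widehat\phi(B)=\E_Q\{\phi\prod_{\ell\in B}\tanh(aX_\ell)\}$. These products are orthogonal under $Q$ and have norm at most one, so $\sum_B\widehat\phi(B)^2\le\|\phi\|_{L^2(Q)}^2$. Since $p\ge m^4$, we have $\binom mi\binom pi^{-1/2}\le(m^2/p)^{i/2}\le p^{-i/4}$. Hence, for $r\ge1$,
\begin{equation}\label{tail}
\E_J\sum_{|T|\ge r}|\widehat\phi(J(T))|\le2p^{-r/4}\|\phi\|_{L^2(Q)} .
\end{equation}
By \eqref{density} and \eqref{match}, every query satisfies $\E_J|\E_{P^J}\phi-\E_Q\phi|\le2p^{-(d+1)/4}$.

Fix the internal randomness of the algorithm, and let the oracle answer $\E_Q\phi$ whenever that answer is valid. By \eqref{dbound}, we may choose $c_0$ so that $q/\varepsilon\le p^{(d+1)/8}$. By Markov's inequality, with probability at least $1-2p^{-1/8}$ over $J$, all answers are those for $Q$. The output is then a classifier $\widehat c$ that does not depend on $J$. Put $\phi_j=1\{\widehat c=j\}$. By \eqref{density}, the accuracy of $\widehat c$ under any permutation is at most
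\[
\frac3{2K}\Big\{1+\sum_j\sum_{T\ne\emptyset}|\widehat\phi_j(J(T))|\Big\}.
\]
Since $\sum_j\|\phi_j\|_{L^2(Q)}\le\sqrt K$, \eqref{tail} bounds the mean of this quantity by $3/(2K)+3p^{-1/4}$. The expected error, averaged over $J$, is thus at least $1-2/K-5p^{-1/8}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{lpn}]
Use the $K$ words with $\prod_i\sigma_i=1$ and equal weights. Then $R_\circ=2a$, and $P^J$ has density $1+\prod_{\ell\in J}\tanh(ax_\ell)$ relative to $Q$.

Put $\rho=1-2p^{-\beta}$, and let $h(y)$ be $\rho^{-1/m}\tanh(ay)$ clipped to $[-1,1]$. Given a parity sample $x$, draw the $X_\ell$ independently with densities $1+x_\ell h$ relative to $Q_1$. To do so, draw $y\sim Q_1$ and flip its sign with probability $\{1-x_\ell h(y)\}/2$. The vector $X$ has density $1+\rho\prod_{\ell\in J}h(X_\ell)$ relative to $Q$. This equals the density of $P^J$ unless $|X_\ell|\ge(\beta\log p-\log m)/(2a)$ for some $\ell\in J$. That event has probability $\exp\{-\Omega(\log^2p)\}$. So $n$ transformed samples are within total variation distance $o(1)$ of $n$ samples from $P^J$.

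Run the clustering algorithm. For each $\ell$, compute the smallest empirical error with which a function of $\widehat z_i$ predicts $\sign X_{i\ell}$. Suppose that $\mathcal L(\widehat z)\le1/10$. For $\ell\in J$, this error is at most $0.1+\Phi(-1)+o(1)<1/3$. For $\ell\notin J$, the signs are uniform and independent of the true labels. By Hoeffding's inequality the error is then at least $0.4-o(1)$, uniformly in $\ell$. Thresholding at $1/3$ recovers $J$ in $O(np)$ further operations.
\end{proof}

\subsection*{S.3\quad Proofs of technical lemmas}

\begin{proof}[Proof of Lemma~\ref{blocks}]
Let $a_\ell\ge0$ have sum $A>0$ and maximum $a_*$. Then $q=\sum_{\ell\ne\ell'}a_\ell a_{\ell'}\ge A(A-a_*)$. The part of $q$ coming from pairs in the same block has mean $q/M$, so it is at most $q/2$ with probability at least $1-2/M$. On that event, if $A_b$ denotes the sum over block $b$,
\[
q/2\le A^2-A_b^2\le2A(A-A_b).
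\]
Hence $A-A_b\ge(A-a_*)/4$ for every $b$. Apply this to $a_\ell=(\mu_{j\ell}-\mu_{k\ell})^2$ and to $\min(a_\ell,1)$, and take a union bound over the pairs $\{j,k\}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{poincare}]
Condition on $z$. It suffices to prove that $\Var f\le\kappa\sum_b\E\Var(f\mid Y_{V_b})$ for one Gaussian. This is the known spectral gap of the Gibbs sampler (Amit, 1991), and we recall the argument. Let $\Omega=\Sigma^{-1}\preceq I$. For $f=v^\top Y$,
\[
\sum_b\Var(f\mid Y_{V_b})=\sum_bv_b^\top(\Omega_{bb})^{-1}v_b\ge\|v\|^2\ge\kappa^{-1}\Var f,
\]
where the subscript $b$ denotes restriction to block $b$. Thus $\sum_b(I-\Pi_b)\succeq\kappa^{-1}I$ on the first Wiener chaos, where $\Pi_b$ is conditional expectation given $Y_{V_b}$. On the $r$th chaos, conditional expectation acts as $\Pi_b^{\otimes r}$ (Janson, 1997, Chapter 4). Since $\Pi_b^{\otimes r}\preceq\Pi_b\otimes I^{\otimes(r-1)}$, the same inequality holds on every chaos of order $r\ge1$.
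\end{proof}

\begin{proof}[Proof of Lemma~\ref{convex}]
Put $\delta=\mu_j-\mu_k$. The $\ell$th entry of $m_{jk}$ is $2\Phi(\delta_\ell/\sqrt{2\Sigma_{\ell\ell}})-1$, which gives the first two claims.

Write $Y-Y'=\delta+W+\xi$ with independent $W\sim\N(0,2\Sigma-I)$ and $\xi\sim\N(0,I)$. Let $h(W)=\E(S\mid W)$, so that $\|\nabla h\|\le1$. Given $W$, the entries of $S-h(W)$ are independent, centered and bounded by $2$. Each is dominated in convex order by twice a random sign, and hence, by Jensen's inequality, by a $\N(0,2\pi)$ variable. Therefore
\[
\E\Psi(S-m_{jk})\le\E\Psi\{h(W)-\E h(W)+\sqrt{2\pi}\,G'\},
\]
with $G'$ an independent standard Gaussian vector. The Maurey--Pisier inequality (Pisier, 1986) states that
\[
\E\Psi_1\{h(W)-\E h(W)\}\le\E\Psi_1\{\tfrac\pi2\nabla h(W)W'\}
\]
for convex $\Psi_1$ and an independent copy $W'$ of $W$. Apply it given $G'$. Given $W$, the resulting argument of $\Psi$ is a centered Gaussian vector with covariance at most $(\pi^2\kappa/2+2\pi)I\preceq12\kappa I$. The claim follows from Jensen's inequality.
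\end{proof}

\begin{proof}[Proof of Lemma~\ref{local}]
Fix $b$, and put $\nu^2=12\kappa$ and $\theta=\eta^{-7/t}$. A convex form $\Psi$ of degree $2t$ is even and nonnegative, so $|x|_\Psi=\Psi(x)^{1/(2t)}$ is a seminorm. A pair is accepted when $|S|_{\Psi_b}\le\theta$.

\emph{Step 1: the fitted seminorm detects every long mean.} Fix $j\ne k$. Write $m=m_{jk}$, which is nonzero by \eqref{views}, and put $v=m/\|m\|$. For $\Psi\in\mathcal C_t(V_b)$, let $E_\Psi$ be the event that a pair has labels $(j,k)$ and that its sign vector satisfies
\[
\Psi(S-m)\le4,\qquad|v^\top(S-m)|\le2\nu .
\]
By Lemma~\ref{convex} and Markov's inequality, $\mathbb P(E_\Psi)\ge\eta^2/2$. These events form a class of Vapnik--Chervonenkis dimension at most $p^{2t}+1$. With probability at least $1-\eta^2$, simultaneously for all $b,j,k$ and $\Psi$, each $E_\Psi$ therefore contains a fraction at least $\varrho=\eta^2/4$ of the $N$ pairs.

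From now on $\Psi=\Psi_b$. The form $\Psi^*(x)=(v^\top x)^{2t}/(2t\nu^2)^t$ belongs to $\mathcal C_t(V_b)$. Suppose that $\Psi^*(S)\ge e^4\varrho^{-1}\{1+\Psi(S)\}$ for all pairs in $E_\Psi$. Replacing $\Psi$ by $(1-\varrho)\Psi+\varrho\Psi^*$ would then raise the objective by at least $4\varrho+\log(1-\varrho)\ge2\varrho$, contrary to the accuracy in Step 3 of the algorithm. So the reverse inequality holds for some pair in $E_\Psi$. For this pair, $v^\top S\ge\|m\|-2\nu$ and $|S|_\Psi\le|m|_\Psi+2$. Taking roots gives
\begin{equation}\label{detect}
\|m\|\le C\sqrt t\,\eta^{-1/t}(1+|m|_\Psi).
\end{equation}
By Lemma~\ref{convex}, there is thus a constant $C_2$ such that
\begin{equation}\label{far}
D^b_{jk}\ge C_2t\eta^{-16/t}\quad\Longrightarrow\quad|m|_\Psi\ge2\theta .
\end{equation}

\emph{Step 2: acceptance probabilities for a new pair.} By Lemma~\ref{convex}, a pair with equal labels is rejected with probability at most $\theta^{-2t}=\eta^{14}$. Consider a pair with labels $j\ne k$.

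We always have $t\le48L$ and $\eta^{-16/t}\le(2+s/L)^{1/2}$. If $s>C_*L$ with $C_*$ large, then \eqref{views} gives $D^b_{jk}\ge s/8\ge C_2t\eta^{-16/t}$. By \eqref{far}, acceptance forces $|S-m|_\Psi\ge\theta$. This has probability at most $q_{jk}:=\eta^{14}$.

If $s\le C_*L$, then $t\asymp L$ and $\eta^{-1/t}\le C$, so \eqref{far} applies whenever $D^b_{jk}\ge CL$. In that case choose, by the Hahn--Banach theorem, a vector $y$ with $y^\top m=|m|_\Psi$ and $|y^\top x|\le|x|_\Psi$ for all $x$. We have $\E(y^\top G)^{2t}\le\E\Psi(G)\le1$ and $(2t-1)!!\ge(t/e)^t$, so $\nu^2\|y\|^2\le e/t$. Acceptance forces $y^\top(m-S)\ge|m|_\Psi/2$. Lemma~\ref{convex}, applied to exponentials, bounds its probability by $\exp\{-t|m|_\Psi^2/(8e)\}$. By \eqref{detect}, this is at most $\exp(-c_1D^b_{jk})$. Hence, for every $j\ne k$, the acceptance probability is at most $q_{jk}:=\exp(CL-c_1D^b_{jk})$.

\emph{Step 3: anchors.} By Markov's inequality, an anchor drawn from $P_k$ satisfies both
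\[
P_k(w=0)\le4\eta^{14}\qquad\text{and}\qquad\sum_{j\ne k}P_j(w=1)/q_{jk}\le4K
\]
with probability at least $1/2$. Each anchor comes from $P_k$ with probability at least $\eta$. The probability that some $(b,k)$ has no such anchor is at most $KMe^{-1/(2\eta)}\le\eta^2$. Since $4K\le4/\eta$, (i) and (ii) follow.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{approx}]
Restrict all vectors to $V=V_b$, translate so that $\mu_k=0$, and write $D_j=D^b_{jk}$. Put
\[
\beta=\min(1,c_1/4),\qquad\sigma^2=\max(96\kappa,8/\beta),\qquad\gamma=1/(16\sigma^2).
\]
Let $W\sim\N(0,\kappa I-\Sigma)$, $\xi\sim\N(0,(\sigma^2-\kappa)I)$ and $\xi'\sim\N(0,\sigma^2I)$ be independent of each other and of $Y$. Given $z=j$, we have $Y+W\sim\N(\mu_j,\kappa I)$ and $Y+W+\xi\sim\N(\mu_j,\sigma^2I)$.

\emph{Step 1: a classifier on a grid.} Cut each axis at the points $\sigma i$ for integers $|i|\le\tau$, where $\tau=\lceil C\sqrt L\rceil\ge4$. Put $x=|\mu_{j\ell}|/\sigma$. We claim that the Hellinger affinity between the discretized laws of $\N(0,\sigma^2)$ and $\N(\mu_{j\ell},\sigma^2)$ is at most $\exp\{-c\min(x^2,\tau^2)\}$. Merging cells can only increase the affinity, so it suffices to keep one cut. For $x\le8$, the cut at zero gives total variation distance at least $cx$. For $x>8$, the cut with $|i|=\min(\lfloor x/2\rfloor,\tau)$ on the side of $\mu_{j\ell}$ gives affinity at most $2e^{-i^2/4}\le e^{-i^2/8}$. This proves the claim.

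Affinities multiply over coordinates. By \eqref{views}, the affinity between the discretized spherical components $j$ and $k$ is at most $\exp[-c\min\{R_\circ^2/(4\sigma^2),\tau^2\}]\le\eta^{15}$. Let $u$ be the indicator of the grid cells on which component $k$ is the most likely. Then $u(Y+W+\xi)\ne1\{z=k\}$ with probability at most $\eta^{14}$. For $T\subseteq V$, define
\[
f_T(y)=\E\,u(y_T+W_T+\xi_T,\ \xi'_{V\setminus T}).
\]
This function depends only on $y_T$. By Jensen's inequality,
\begin{equation}\label{full}
\E(f_V-1\{z=k\})^2\le\eta^{14}.
\end{equation}

\emph{Step 2: a bounded analytic family.} Let $\mathcal E=\{\zeta\in\mathbb C:|\zeta|+|1-\zeta|<1+\beta\}$, an open ellipse that contains $0$ and $1$. Define
\[
f^\zeta=\sum_{T\subseteq V}\zeta^{|T|}(1-\zeta)^{|V|-|T|}f_T,
\]
so that $f^1=f_V$. We claim that
\begin{equation}\label{l4}
\|f^\zeta\|_{L^4(P_j)}\le e^{\beta D_j}\qquad(\zeta\in\mathcal E,\ j\in[K]).
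\end{equation}
For a function $v$ of one variable, let $\mathcal Tv(x)=\zeta\E v(x+\xi_1)+(1-\zeta)\E v(\xi_1')$. Then $f^\zeta(y)=\E(\mathcal T^{\otimes V}u)(y+W)$. By Jensen's inequality, it suffices to bound $\mathcal T^{\otimes V}u$ in $L^4$ of the product measure $\N(\mu_j,\kappa I)$.

The operator $\mathcal T$ has norm at most $1+\beta$ on $L^\infty$. For $|\delta|\le1$, we show that its norm from $L^2(\N(\delta,\sigma^2))$ to $L^4(\N(\delta,\kappa))$ is at most $e^{\beta\delta^2}$. Write a complex-valued $v$ as $\bar v+v_0$, where $v_0$ is centered under $\N(\delta,\sigma^2)$ and has $L^2$ norm $r_0$. By the Cauchy--Schwarz inequality,
\[
|\E v_0(\xi'_1)|\le\chi r_0,\qquad\chi^2=e^{\delta^2/\sigma^2}-1\le2\delta^2/\sigma^2 .
\]
The function $x\mapsto\E v_0(x+\xi_1)$ is centered under $\N(\delta,\kappa)$. After standardization, it is the image of $v_0$ under the Ornstein--Uhlenbeck operator $U_\rho$ with $\rho=\sqrt\kappa/\sigma$. Nelson's inequality $\|U_{1/\sqrt3}h\|_4\le\|h\|_2$ (Janson, 1997, Chapter 5) bounds its $L^4$ norm by $\|U_{\sqrt3\rho}v_0\|_2\le\sqrt3\rho r_0$. For a constant $a$ and a centered complex variable $h$, expanding the fourth power gives $\|a+h\|_4^2\le|a|^2+4\|h\|_4^2$. Since $|\zeta|,|1-\zeta|\le2$ and $48\rho^2\le1/2$,
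\[
\|\mathcal Tv\|_4^2\le(|\bar v|+2\chi r_0)^2+r_0^2/2\le(1+8\chi^2)(|\bar v|^2+r_0^2)\le e^{2\beta\delta^2}\|v\|_2^2 .
\]

Now apply the factors with $|\mu_{j\ell}|>1$ first, using the $L^\infty$ bound, and freeze those coordinates. On the other coordinates, the $L^2\to L^4$ norms multiply by Minkowski's integral inequality. Since $|u|\le1$, this proves \eqref{l4}.

By H\"older's inequality, (ii) and $\beta\le c_1/4$, we have $\|wf^\zeta\|_{L^2(P_j)}\le P_j(w=1)^{1/4}e^{\beta D_j}\le e^{C_1L/4}$ for $j\ne k$. For $j=k$ the norm is at most one. Therefore
\begin{equation}\label{bounded}
\sup_{\zeta\in\mathcal E}\|wf^\zeta\|_{L^2(P)}\le e^{C_1L/4}.
\end{equation}

\emph{Step 3: truncation.} Let $\varphi$ map the unit disc conformally onto $\mathcal E$, with $\varphi(0)=0$. Put $\omega_1=\varphi^{-1}(1)$; its modulus is less than one and depends only on $\beta$. Expand $f^{\varphi(\omega)}=\sum_{i\ge0}a_i\omega^i$. By \eqref{bounded} and Cauchy's estimate, $\|wa_i\|_{L^2(P)}\le e^{C_1L/4}$. Let $f$ be the real part of $\sum_{i\le r}a_i\omega_1^i$, where $r=\lceil CL\rceil$ is large enough that $\|w(f-f_V)\|_{L^2(P)}\le\eta^7$. With \eqref{full} and $P_k(w=0)\le4\eta^{14}$, this gives
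\[
\E(wf-1\{z=k\})^2\le(4\eta^7)^2\le\eta^{12}.
\]

Since $\varphi(0)=0$, the coefficient $a_i$ involves only sets with $|T|\le i$. Thus $f=\sum_{|T|\le r}c_Tf_T$ for some real $c_T$. On the circle $|\omega|=1/(2p)$, the Schwarz lemma gives $|\varphi|\le1/p$, and hence $\sum_T|\varphi|^{|T|}|1-\varphi|^{|V|-|T|}\le e^2$. Cauchy's estimate on this circle yields
\begin{equation}\label{coef}
\sum_T|c_T|\le2e^2(2p)^r .
\end{equation}

\emph{Step 4: the norm of $f_T$.} Put $\sigma_1^2=\sigma^2-\kappa$. Fix $\ell$ and $x\in\R$, and let $\phi(v)=\Phi\{(F_\ell^{-1}(v)-x)/\sigma_1\}$ on $[0,1]$. This function increases from $0$ to $1$. Let $q_0$ and $q_1$ be the densities of $\N(0,\Sigma_{\ell\ell})$ and $\N(x,\sigma_1^2)$. Since $1\le\Sigma_{\ell\ell}\le\sigma_1^2$, we have $q_1/q_0\le e^{y^2/2}$. An interval $B$ of $F_\ell$-measure $h$ has $\int_Bq_0\le h/\eta$. By H\"older's inequality,
\[
\int_Bq_1\le\Big(\int_Bq_0\Big)^{2\gamma}\int q_1(y)e^{2\gamma y^2}dy\le Hh^{2\gamma},
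\qquad H=\frac2\eta\exp\Big(\frac{x^2}{4\sigma^2}\Big).
\]
So $\phi$ is $2\gamma$-H\"older with constant $H$. Extend $\phi$ by reflection to $[0,2]$ and by zero elsewhere. The extension has the same H\"older constant and total variation $2$. Hence $\int|\phi(v+h)-\phi(v)|^2dv\le\min(2H|h|^{1+2\gamma},4)$. Integrating against $|h|^{-2-\gamma}dh$ and using Plancherel's theorem gives
\[
\int(1+|\omega|)^{1+\gamma}|\widehat\phi(\omega)|^2d\omega\le CH .
\]

The Fourier transform of $\psi(h)=e^{-|h|^\gamma}$ is a multiple of a symmetric stable density, and it is at least $c(1+|\omega|)^{-1-\gamma}$ (Blumenthal and Getoor, 1960). The squared norm of $\phi$ in the space of the kernel $\psi(v-v')$ is a constant times $\int|\widehat\phi|^2/\widehat\psi$ (Wendland, 2005, Theorem 10.12), so it is at most $CH$. In the space of the $\ell$th factor of the product kernel, the function $y\mapsto\Phi\{(y-x)/\sigma_1\}$ thus has norm at most $C\sqrt{pH}$, and the constant $1$ has norm at most one.

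Given $W$, the function averaged in $f_T$ is a combination, with coefficients in $[0,1]$, of the $(2\tau+2)^{|T|}$ products
\[
\prod_{\ell\in T}\mathbb P(y_\ell+W_\ell+\xi_\ell\in B_\ell\mid W),
\]
where each $B_\ell$ is a grid interval. Each factor is a difference of two functions among $0$, $1$ and those just considered, with $|x|\le\sigma\tau+|W_\ell|$. Norms multiply in a tensor product, so
\[
\|f_T\|_{\mathcal F_b}\le\big\{C\tau\sqrt{p/\eta}\,e^{\tau^2/4}\big\}^{|T|}\,\E\exp\{\|W_T\|^2/(4\sigma^2)\}\le(p/\eta)^{C|T|}.
\]
The expectation is at most $2^{|T|}$ because the covariance of $W$ is at most $\kappa I$. Together with \eqref{coef}, this gives $\|f\|_{\mathcal F_b}\le(p/\eta)^{CL}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{gap}]
Map $(z,Y)$ into $\R^K\oplus\mathcal H_1\oplus\dots\oplus\mathcal H_M$, using $e_z$ and the $M$ feature maps. The image has squared norm at most $4M$. The empirical and population second-moment operators therefore differ by at most $16M^2/n_0$ in mean squared Hilbert--Schmidt norm. With probability at least $1-\eta^2$, they differ in operator norm by at most $4M/(\eta\sqrt{n_0})\le\alpha/4$. On this event, every function $h=h_0(z)+\sum_bh_b(Y_{V_b})$ satisfies
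\begin{equation}\label{transfer}
\big|\|h\|_n^2-\E h^2\big|\le\frac\alpha4\Big(\|h_0\|^2+\sum_b\|h_b\|_{\mathcal H_b}^2\Big).
\end{equation}

Fix $v\in\R^{n_0}$. Let $q$ be the value of \eqref{ridge}, let $u_b$ be the minimizers, and put $f=M^{-1}\sum_bu_b$. Then
\[
\sum_b\|u_b\|^2_{\mathcal H_b}\le q/\alpha,\qquad\|v-f\|_n^2\le q/M,\qquad\sum_b\|f-u_b\|_n^2\le q .
\]
For the functions $f-u_b$, the brackets in \eqref{transfer} sum to at most $4q/\alpha$. Hence $\sum_b\E(f-u_b)^2\le2q$. By Lemma~\ref{poincare}, $\bar f=\E(f\mid z)$ satisfies $\E(f-\bar f)^2\le2\kappa q$.

Since $\|f\|_\infty^2\le eq/(M\alpha)$, the bracket for $f-\bar f$ is at most $(eK/M+M^{-2})q/\alpha\le q/\alpha$. A second use of \eqref{transfer} gives $\|f-\bar f\|_n^2\le2\kappa q+q/4$. The vector $\bar f$ lies in the range of $P_Z$, so
\[
\|(I-P_Z)v\|_n^2\le2q/M+4\kappa q+q/2\le5\kappa q .\qedhere
\]
\end{proof}

\section*{References}
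\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Amit, Y. (1991). On rates of convergence of stochastic relaxation for Gaussian and non-Gaussian distributions. \emph{J. Multivariate Anal.} 38.

Bach, F. and Jordan, M. (2002). Kernel independent component analysis. \emph{J. Mach. Learn. Res.} 3.

Barber, R. F. and Kolar, M. (2018). ROCKET: Robust confidence intervals via Kendall's tau for transelliptical graphical models. \emph{Ann. Statist.} 46.

Barvinok, A. (2016). \emph{Combinatorics and Complexity of Partition Functions}. Springer.

Blum, A. and Mitchell, T. (1998). Combining labeled and unlabeled data with co-training. \emph{COLT}.

Blumenthal, R. and Getoor, R. (1960). Some theorems on stable processes. \emph{Trans. Amer. Math. Soc.} 95.

Buhai, R.-D. and Steurer, D. (2023). Beyond parallel pancakes: Quasi-polynomial time guarantees for non-spherical Gaussian mixtures. \emph{COLT}.

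Chaudhuri, K. and Rao, S. (2008). Beyond Gaussians: Spectral methods for learning mixtures of heavy-tailed distributions. \emph{COLT}.

Chen, S., Kontonis, V. and Shah, K. (2024). Learning general Gaussian mixtures with efficient score matching. Preprint.

Chen, S. and Moitra, A. (2019). Beyond the low-degree algorithm: Mixtures of subcubes and their applications. \emph{STOC}.

Chen, X., Shu, W. and Zhou, Z. (2025). Algorithms for sparse LPN and LSPN against low-noise. \emph{COLT}.

Dasgupta, A., Hopcroft, J., Kleinberg, J. and Sandler, M. (2005). On learning mixtures of heavy-tailed distributions. \emph{FOCS}.

Diakonikolas, I., Hopkins, S., Pensia, A. and Tiegel, S. (2024). SoS certifiability of subgaussian distributions and its algorithmic applications. arXiv:2410.21194.

Diakonikolas, I., Kane, D., Karmalkar, S., Pensia, A. and Pittas, T. (2022). List-decodable sparse mean estimation via difference-of-pairs filtering. \emph{NeurIPS}.

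Diakonikolas, I., Kane, D., Pittas, T. and Zarifis, N. (2023). SQ lower bounds for learning bounded covariance GMMs. arXiv:2306.13057.

Diakonikolas, I., Kane, D. and Stewart, A. (2018). List-decodable robust mean estimation and learning mixtures of spherical Gaussians. \emph{STOC}.

Feldman, J., O'Donnell, R. and Servedio, R. (2008). Learning mixtures of product distributions over discrete domains. \emph{SIAM J. Comput.} 37.

Gatmiry, K., Kelner, J. and Lee, H. (2024). Learning mixtures of Gaussians using diffusion models. Preprint.

Helton, J. W. and Nie, J. (2010). Semidefinite representation of convex sets. \emph{Math. Program.} 122.

Hopkins, S. and Li, J. (2018). Mixture models, robustness, and sum of squares proofs. \emph{STOC}.

Janson, S. (1997). \emph{Gaussian Hilbert Spaces}. Cambridge University Press.

Jin, C., Zhang, Y., Balakrishnan, S., Wainwright, M. and Jordan, M. (2016). Local maxima in the likelihood of Gaussian mixture models. \emph{NeurIPS}.

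Kanungo, T., Mount, D., Netanyahu, N., Piatko, C., Silverman, R. and Wu, A. (2004). A local search approximation algorithm for $k$-means clustering. \emph{Comput. Geom.} 28.

Kearns, M. (1998). Efficient noise-tolerant learning from statistical queries. \emph{J. ACM} 45.

Koehler, F., Lee, H. and Vuong, T.-D. (2024). Efficiently learning and sampling multimodal distributions with data-based initialization. Preprint.

Kothari, P., Steinhardt, J. and Steurer, D. (2018). Robust moment estimation and improved clustering via sum of squares. \emph{STOC}.

Lei, J. and Rinaldo, A. (2015). Consistency of spectral clustering in stochastic block models. \emph{Ann. Statist.} 43.

Liu, A. and Li, J. (2022). Clustering mixtures with almost optimal separation in polynomial time. \emph{STOC}.

Ng, A., Jordan, M. and Weiss, Y. (2001). On spectral clustering: Analysis and an algorithm. \emph{NeurIPS}.

Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. \emph{Lecture Notes in Math.} 1206.

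Regev, O. and Vijayaraghavan, A. (2017). On learning mixtures of well-separated Gaussians. \emph{FOCS}.

Valiant, G. (2015). Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. \emph{J. ACM} 62.

Vempala, S. and Wang, G. (2004). A spectral algorithm for learning mixture models. \emph{J. Comput. System Sci.} 68.

Wendland, H. (2005). \emph{Scattered Data Approximation}. Cambridge University Press.

Zhang, L., Wang, B., Zhou, W. and Zou, H. (2026a). On the consistency of spectral clustering under generalized Gaussian mixture models. arXiv:2610.33944.

Zhang, L., Wang, B., Wang, L., Zhou, W. and Zou, H. (2026b). A latent semiparametric mixture model for robust heterogeneity learning in high dimensions. arXiv:2611.15827.

\endgroup
\end{document}
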